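# Calibrated Inference of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffalon and Hutter infer a dependency structure from data by keeping only the *strong edges*, those that survive all comparisons of mutual information under the imprecise Dirichlet model. We ask how large the prior strength $s$ of that model must be for strong edges to be true edges. Consider $n$ observations of $m$ variables with at most $d$ values each. For $n\ge\mathrm{poly}(d)\log(m/\delta)$, the least strength that excludes false edges with probability $1-\delta$, for every distribution, is
$$
s\;\asymp\;\sqrt n\,\Big(d^{3/4}+\sqrt{d\log(m/\delta)}\Big),
$$
up to absolute constants. The guarantee needs no tree structure, no lower bound on the chances, and no gap between edge weights. It holds although the set of posterior means may fail to contain the true distribution. The exponent $3/4$ comes from the graph problem: making all the individual comparisons correct requires exponent $1$.

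**Keywords.** Robust inference, spanning trees, strong edges, mutual information, imprecise Dirichlet model, prior strength.

## 1 Introduction

We observe $n$ independent realizations of $m$ categorical variables. The best tree approximation to their distribution is a maximum spanning tree for the pairwise mutual informations [CL68]. Zaffalon and Hutter [ZH05], building on [Zaf01], estimate these weights with Walley's imprecise Dirichlet model (IDM) [Wal96]. The IDM adds $s$ virtual observations of unspecified type to the sample. One edge dominates another if it has the larger expected weight however these observations are placed. An edge is strong if every cycle through it contains an edge that it dominates.

In [ZH05] the reliability of strong edges is illustrated by an experiment with $s=1$. We ask for which $s$ it is guaranteed.

It is not evident that any $s=o(n)$ suffices, because virtual observations can be added but real ones cannot be removed. A cell of chance $1/(2n)$ is observed with probability above $1/3$. When that happens, no posterior mean equals the true distribution unless $s\ge n$. So the IDM cannot simply be read as a confidence region.

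Section 3 states the answer, with matching upper and lower bounds. Section 4 shows that mutual information can be raised and lowered by adding mass, at rates that offset its sampling error even in rare cells. Sections 5 and 6 prove the two bounds. Section 7 shows that for $s=o(\sqrt n)$ the method finds a complete tree in pure noise. Section 8 calibrates the whole dominance order and shows that the calibrated method still finds well-separated edges.

To our knowledge, the prior strength needed by strong edges has not been determined before. The error of Chow and Liu's algorithm is bounded in [TATW11, NKS19], and that of a thresholded version in [TAW11], in terms of separation parameters of the unknown distribution. Bhattacharyya et al. [BGPV21] need no such parameters, but they guarantee near-optimal total weight rather than correct edges. We borrow their cellwise decomposition of mutual information and their use of repeated three-variable blocks in lower bounds. Jakobsen et al. [JSBP22] give asymptotic confidence statements for causal trees with additive noise. For a single Dirichlet prior, strength $\sqrt n$ is classical in minimax estimation under squared loss [Ste57]; see also [CB11]. The bias of order $d^2/n$ that we exploit is well known [Pan03].

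## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural. We fix $m\ge4$, $d\ge2$ and $0<\delta\le1/40$, and put
$$L=\log(2m^4/\delta)\asymp\log(m/\delta).$$
Each variable has between $2$ and $d$ values. The true joint distribution is $p$ and the empirical one is $q$.

### 2.1 Tables

A *table* is a nonnegative matrix $v$, with total mass $|v|$ and marginals $v_{x+}$, $v_{+y}$. Put
$$
P_{xy}=\frac{v_{x+}v_{+y}}{|v|},\qquad r_{xy}=\frac{v_{xy}}{P_{xy}},\qquad \kappa(r)=r\log r-r+1 .
$$
Omitting cells with $P_{xy}=0$, define
$$
F(v)=\sum v_{xy}\log r_{xy}=\sum P_{xy}\,\kappa(r_{xy}),\qquad R(v)=\sum_{r_{xy}>2}v_{xy}\sqrt{r_{xy}} .
$$
Thus $F(v)$ is $|v|$ times the mutual information of $v/|v|$. If $k$ is the smaller dimension of $v$, then $v_{xy}\le\min(v_{x+},v_{+y})$ gives
$$
\sum v_{xy}r_{xy}\le k|v|. \tag{1}
$$

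For a measure $v$ on the joint space and an edge $e$, let $v^e$ be the marginal table on $e$. It has $K_e$ cells and smaller dimension $k_e$. The true weight of $e$ is $I_e=F(p^e)$. An *optimal tree* is a maximum spanning tree for these weights.

### 2.2 Strong edges

Let $\lambda=s/n$. The priors of the IDM are indexed by the distributions $t$ on the joint space, with boundary points included by continuity. Let $w_t(e)$ be the posterior expected mutual information of $e$, multiplied by the common factor $1+\lambda$. By Appendix A,
$$
w_t(e)=F(q^e+\lambda t^e)+\frac{B_t(e)}n,\qquad |B_t(e)|\le K_e. \tag{2}
$$

Edge $a$ *dominates* edge $b$ if $w_t(a)>w_t(b)$ for all $t$. This is the exact comparison of [ZH05, §4.4], including its treatment of a shared node.

We call $a$ *strong* if the procedure DetectStrongEdges of [ZH05] returns it under this relation. That is, deleting $a$ and the edges it dominates disconnects the endpoints of $a$. Equivalently, **$a$ dominates all other edges of some cut separating its endpoints.**

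To refute dominance we use the following observation. If $a$ dominates $b$, then
$$
F(u^b)-F(u^a)<\frac{K_a+K_b}{n}\qquad\text{for all }u\ge q\text{ with }|u|\le1+\lambda. \tag{3}
$$
For $|u|=1+\lambda$ this follows from (2). A violation with smaller mass would persist when $u$ is scaled up to mass $1+\lambda$.

### 2.3 Sampling error

Write $D(u\|v)=\sum u\log(u/v)$. Let $u,v$ be tables of equal mass, with $u$ vanishing wherever $v$ does, and let $f=\log r$ be computed from $v$. Then $F(u)-\sum uf$ equals $D(u\|v)$ minus the divergences between the two pairs of marginals. Each of those lies in $[0,D(u\|v)]$, so
$$
\Big|F(u)-\sum uf\Big|\le D(u\|v). \tag{4}
$$

Agrawal [Agr20, Theorem I.3] proves that an empirical distribution on $K$ cells satisfies $\mathbb E\exp(\tau D(q\|p))\le(1-\tau/n)^{-(K-1)}$ for $0\le\tau<n$. Taking $\tau=n/2$ shows that, with probability at least $1-e^{-L}$,
$$
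D(q^e\|p^e)\le 2(K_e+L)/n. \tag{5}
$$

## 3 The calibrated prior strength

**Theorem 1.** *Let $s_0=\sqrt{nd(\sqrt d+L)}$.*

*(a) If $n\ge C(d^4+dL)$ and $s\ge Cs_0$, then for every $p$, with probability at least $1-\delta$, every strong edge belongs to every optimal tree.*

*(b) If $n\ge Cd^9L$ and $0<s\le cs_0$, then there is a $p$ for which, with probability greater than $\delta$, some strong edge belongs to no optimal tree.*

The conservative Taylor tests and the $O(m^3)$ algorithm of [ZH05] return subsets of the strong edges, so part (a) covers them too. For fixed $d$, both parts allow $m$ to be exponential in $n$.

## 4 Moving mutual information with virtual observations

### 4.1 Raising a weight

**Lemma 2.** *Let $v$ be a $d_1\times d_2$ table with $d_1,d_2\ge2$ and $1\le|v|\le2$. Put $k=\min(d_1,d_2)$, $K=d_1d_2$ and $\eta=\max r_{xy}-1$. For $0<\ell\le1/8$, adding mass $\ell$ to a suitable cell increases $F$ by at least*
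$$
c\,\ell\Big[\min(1,\eta)+\sqrt{F(v)/k}+\min(1,\ell K)\Big].
$$

*Proof.* By homogeneity assume $|v|=1$. It suffices to achieve each term separately. For a cell with marginals $\alpha,\beta$, differentiation shows that the increase is $\int_0^\ell\log r(\tau)\,d\tau$, where
$$
r(\tau)=\frac{(v_{xy}+\tau)(1+\tau)}{(\alpha+\tau)(\beta+\tau)}
=1+\frac{(1+\tau)(v_{xy}-\alpha\beta)+\tau(1-\alpha)(1-\beta)}{(\alpha+\tau)(\beta+\tau)}. \tag{6}
$$

**First term.** Take a cell with $r_{xy}=1+\eta$, and let $\zeta=\eta/(1+\eta)$. Since $r_{xy}\le1/\max(\alpha,\beta)$, both $1-\alpha$ and $1-\beta$ are at least $\zeta$.

If $\min(\alpha,\beta)\le1/2$, the last fraction in (6) is at least $\zeta(\alpha\beta+\tau/2)/(\alpha\beta+2\tau)\ge\zeta/4$. Otherwise its denominator is at most $2\alpha\beta$, and it is at least $\zeta/2$. In both cases the increase is at least $c\ell\min(1,\eta)$.

**Second term.** If $\eta=0$ then $F(v)=0$. Otherwise $v'=((1+\eta)P-v)/\eta$ is nonnegative and has the marginals of $v$. Applying (1) to $v'$ gives
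$$
F(v)\le\sum\frac{(v-P)^2}{P}=\eta^2\sum\frac{(v'-P)^2}{P}\le\eta^2k .
$$
Also $F(v)\le\log k\le k$. So the second term is at most the first.

**Third term.** Suppose all marginals exceed $1/8$. Then $K\le49$, and any cell with $v_{xy}\ge\alpha\beta$ has $r(\tau)\ge1+\tau/64$. This suffices.

Otherwise, after transposing if necessary, the lightest row $x$ has mass $\alpha\le\min(1/8,1/d_1)$. Define
$$M(z)=\exp\Big(\frac1\ell\int_0^\ell\log(z+\tau)\,d\tau\Big).$$
The geometric mean is superadditive and at most the arithmetic mean, so $z+\ell/e\le M(z)\le z+\ell/2$. The increase at $(x,y)$ is $\ell\log Q_y$, where
$$
Q_y=\frac{M(v_{xy})M(1)}{M(\alpha)M(v_{+y})}.
$$
A maximum of ratios is at least the ratio of the sums. Hence
$$
\max_yQ_y\ge\frac{\alpha+d_2\ell/e}{(\alpha+\ell/2)(1+d_2\ell/2)}
\ge\frac{\alpha+d_2\ell/e}{\alpha+\frac{11}{32}d_2\ell}
\ge1+\frac{\min(1,\ell K)}{100}.
$$
The second step uses $\ell/2\le d_2\ell/4$ and $\alpha+\ell/2\le3/16$. The third uses $1/e-11/32>1/50$ and $\alpha\le1/d_1$. ∎

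### 4.2 Lowering a weight

Cells with large $r_{xy}$ make mutual information fluctuate more than its size suggests. The next lemma lowers $F$ by enough to pay for all such cells that remain after the lowering.

**Lemma 3.** *Let $p$ be a probability table with both dimensions at most $d$ and with $F(p)\le J$. For every $\gamma>0$ there is a table $v\ge p$ with*
$$
|v|\le\big(1+\gamma\sqrt{3dJ}\big)^2,\qquad F(v)+\frac\gamma{10}R(v)\le F(p).
$$

*Proof.* Let $P_{xy}=p_{x+}p_{+y}$ and $\Delta=p-P$. Call a cell *high* if $\Delta_{xy}>P_{xy}$. Let $g_x$ and $h_y$ be the sums of $\Delta$ over the high cells of row $x$ and of column $y$. Since $\kappa(r)\ge(r-1)/3$ for $r\ge2$, we have $\sum g_x=\sum h_y\le3J$. Define
$$
P'_{xy}=(p_{x+}+\gamma\sqrt{g_x})(p_{+y}+\gamma\sqrt{h_y}),\qquad v=P'+\Delta .
$$
Then $v\ge p$, and Cauchy–Schwarz gives the bound on $|v|$. The marginals of $\Delta$ vanish, so $P'$ is the product table of $v$. The ratios of $v$ are therefore $1+z$, with $z=\Delta/P'$.

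Fix a cell. The derivative of $x\mapsto x\,\kappa(1+\Delta/x)$ is $\log(1+\Delta/x)-\Delta/x\le0$. So the contribution of the cell to $F$ does not increase in passing from $P$ to $P'$.

If $z>1$, the cell is high and the derivative is at most $-(1-\log2)z$ on $[P,P']$. The contribution then drops by at least $(1-\log2)\,\Delta\,(1-P/P')$. Moreover,
$$
1-\frac P{P'}\ge\max\Big(\frac{\gamma\sqrt{g_x}}{p_{x+}+\gamma\sqrt{g_x}},\frac{\gamma\sqrt{h_y}}{p_{+y}+\gamma\sqrt{h_y}}\Big)
\ge\frac{\gamma(g_xh_y)^{1/4}}{\sqrt{P'}}\ge\gamma\sqrt z .
$$
The same cell contributes at most $2\Delta\sqrt{2z}$ to $R(v)$. Summing over cells finishes the proof, since $(1-\log2)/(2\sqrt2)>1/10$. ∎

**Lemma 4.** *There is an absolute constant $C_1\ge4$ with the following property. Fix an edge $e$, a non-random table $v\ge p^e$ with $|v|\le2$, and $0<\theta\le1/4$. With probability at least $1-3e^{-L}$,*
$$
\big|F(q^e+v-p^e)-F(v)\big|\le C_1\theta\big(F(v)+R(v)\big)+\frac L{n\theta}+\frac{2(K_e+L)}n .
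$$
*For $\theta=\sqrt{L/n}$, the right side is at most $C\big(\sqrt{dL/n}+(d^2+L)/n\big)$.*

*Proof.* Let $u=q^e+v-p^e$, and compute $f=\log r$ from $v$. The log-sum inequality gives $D(u\|v)\le D(q^e\|p^e)$. By (4) and (5), it remains to bound $\sum(q^e-p^e)f$.

Put $V=\sum vf^2e^{|f|/4}$. From $e^x\le1+x+x^2e^{|x|}/2$ and $p^e\le v$ we get
$$\log\mathbb E_p\,e^{\pm\theta(f-\mathbb E_pf)}\le\theta^2V/2 .$$
Chernoff's bound gives $|\sum(q^e-p^e)f|\le\theta V/2+L/(n\theta)$, except with probability $2e^{-L}$.

For $r\le2$ we have $r(\log r)^2\max(r,1/r)^{1/4}\le C\kappa(r)$. For $r>2$ we have $r^{1/4}(\log r)^2\le C\sqrt r$. Hence $V\le C(F(v)+R(v))$.

For the last claim, $F(v)\le2\log d$, and $R(v)\le2\sqrt d$ by (1) and Cauchy–Schwarz. ∎

### 4.3 Two edges at once

**Lemma 5.** *Let $a\ne b$ be edges and $v$ a nonzero joint measure.*

*(i) Any addition of mass to $v^b$ is induced by an addition to $v$ that does not increase $F(v^a)$.*

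*(ii) Any addition of mass to $v^a$ is induced by an addition to $v$ that does not decrease $F(v^b)$.*

*Proof.* Mutual information is convex in the channel for a fixed input, and concave in the input for a fixed channel [CT06, Theorem 2.7.4].

For (i), let $X$ be an endpoint of $a$ outside $b$. In the added mass, make $X$ independent of all other variables, with the normalized marginal it has under $v$. The added table on $a$ has $F=0$, and convexity applies.

For (ii), let $Z$ be an endpoint of $b$ outside $a$. Extend the added mass arbitrarily to all variables except $Z$. Draw $Z$ given the other endpoint of $b$ from its conditional law under $v$, chosen arbitrarily where undefined. Concavity applies. ∎

## 5 A sufficient prior strength

### 5.1 Comparing edges

Let $A$ be a sufficiently large absolute constant. In this section $c$ and $C$ do not depend on $A$. We spend a budget $\rho$ of virtual mass, where
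$$
A\max\Big(\sqrt{\frac{dL}n},\ \frac{d^2+L}n\Big)\le\rho\le\min\Big(\frac14,\lambda\Big). \tag{7}
$$
With this budget, a wrong comparison can only be caused by the bias of the larger table.

**Proposition 6.** *Assume (7), and fix edges $a\ne b$ with $I_a\le I_b$. With probability at least $1-6e^{-L}$ the following holds. If $a$ dominates $b$, there is a $u\ge q$ with $|u|\le1+\rho/2$ such that $G=F(u^b)$ satisfies*
$$
\rho\sqrt{G/k_b}+\rho^2K_b\le\frac{CK_a}n,\qquad F(u^a)\le2G+\frac{CK_a}n. \tag{8}
$$

*Proof.* Put $J=I_b$ and $\theta=\min(1/C_1,\sqrt{L/(nJ)})$. Apply Lemma 3 to $p^a$ with $\gamma=10C_1\theta$, and extend the addition by Lemma 5(ii). Since $\theta\sqrt{dJ}\le\rho/A$, we obtain a non-random $v\ge p$ with
$$
|v|\le1+\rho/2,\qquad F(v^a)+C_1\theta R(v^a)\le J\le F(v^b). \tag{9}
$$

**Case $R(v^b)>0$.** Then $\eta>1$ for $v^b$. Lemmas 2 and 5(i), with $\ell=\rho/2$, give a non-random $v'\ge v$ with $|v'|\le1+\rho$ and $F(v'^b)-F(v'^a)\ge c\rho$.

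Apply Lemma 4 to both tables with parameter $\sqrt{L/n}$. With probability at least $1-6e^{-L}$, the measure $u=q+v'-p$ satisfies
$$F(u^b)-F(u^a)\ge c\rho-C\rho/A>(K_a+K_b)/n .$$
By (3), $a$ does not dominate $b$.

**Case $R(v^b)=0$.** Put $u=q+v-p$. Apply Lemma 4 to $v^a$ and $v^b$ with parameter $\theta$, and use (9). With probability at least $1-6e^{-L}$,
$$
F(u^a)\le J+C\sqrt{\frac{JL}n}+\frac{C(K_a+L)}n,\qquad
G\ge J-C\sqrt{\frac{JL}n}-\frac{C(K_b+L)}n .
$$
The second inequality implies $J\le2G+C(K_b+L)/n$. Therefore
$$
F(u^a)\le G+C\sqrt{GL/n}+C(K_a+K_b+L)/n. \tag{10}
$$
Now raise $u^b$ by Lemmas 2 and 5(i), with $\ell=\rho/2$. If $a$ dominates $b$, then (3) and (10) give
$$
\rho\sqrt{G/k_b}+\rho\min(1,\rho K_b)\le C\sqrt{GL/n}+C(K_a+K_b+L)/n .
$$
By (7),
$$
\sqrt{GL/n}\le\frac\rho A\sqrt{G/k_b},\qquad \frac{K_b+L}n\le\frac\rho A\min(1,\rho K_b).
$$
For large $A$ these terms can be absorbed on the left, leaving $CK_a/n$ on the right. Since $K_a/n\le\rho/A$, the minimum must equal $\rho K_b$. This proves the first part of (8). It also shows $K_b+L\le K_a$, so the second part follows from (10). ∎

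### 5.2 From comparisons to cuts

A false strong edge has to win a wrong comparison and also all the other comparisons across its cut. We show that it cannot do both.

*Proof of Theorem 1(a).* Take $\rho=As_0/n$. If the constant in the theorem is large enough in terms of $A$, then $\rho\le\min(1/4,\lambda)$. Also $s_0^2\ge2L(d^4+dL)\ge(d^2+L)^2$, so (7) holds. In addition,
$$
n\rho^2\ge A^2d^{3/2}. \tag{11}
$$
There are fewer than $m^4/4$ ordered pairs of edges. So with probability at least $1-\delta$, the conclusion of Proposition 6 holds for all pairs to which it applies. We work on this event.

Suppose that $a=(X,Y)$ is strong but missing from some optimal tree. Name the endpoints so that their numbers of values satisfy $d_X\ge d_Y$. Fix a cut separating $X$ from $Y$ whose other edges are all dominated by $a$.

The tree path from $X$ to $Y$ crosses this cut in an edge $b$, and optimality gives $I_b\ge I_a$. Take $u$ and $G$ from Proposition 6, and write $k=k_b$.

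By (8) and (11), $K_b\le K_a/d^{3/2}$. Edges sharing a node satisfy $K_a\le dK_b$, so $a$ and $b$ are disjoint. Also $k\le\sqrt{K_b}\le d^{1/4}$.

Let $W$ be the endpoint of $b$ on the side of $Y$. Then $b'=(X,W)$ is a third edge of the cut, and $kd_X\le K_{b'}\le d\,d_X$. Put
$$H=\rho\min(1,\rho kd_X).$$

From (8) we have $G\le CkK_a^2/(n^2\rho^2)$, which we bound in two ways.

- Since $K_a^2\le d_Xd^3$ and $n^2\rho^4\ge A^4d^3$, we get $G\le C\rho^2kd_X/A^4$.
- Since $kK_a^2\le d^{17/4}$ and $n^2\rho^3\ge A^3d^{9/4}\sqrt n\ge A^3d^{17/4}$, we get $G\le C\rho/A^3$.

Thus $G\le CH/A$. By (7), also $d\,d_X/n\le H/A$. The second part of (8) now yields
$$
F(u^a)+(K_a+K_{b'})/n\le CH/A .
$$
Spend the remaining mass $\rho/2$ on raising $u^{b'}$, using Lemmas 2 and 5(i). The value of $F$ on $b'$ becomes at least $cH$, and its value on $a$ does not increase. For large $A$ this contradicts (3), because $a$ dominates $b'$. ∎

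## 6 A necessary prior strength

We now prove Theorem 1(b). Fix a small constant $c_0\le1$ and large constants $d_0,C_0$, and assume $n\ge C_0d^9L$. The constants $c,C$ in the estimates below do not depend on these. If $s/s_0$ is small enough, then either

- $d\le\max(L^2,d_0)$ and $\lambda\le c_0\sqrt{dL/n}$, or
- $d>\max(L^2,d_0)$ and $\lambda\le c_0d^{3/4}/\sqrt n$.

Sections 6.1 and 6.2 treat these two cases.

Let $\mathcal G$ be the event that (5) holds for every edge and, in Section 6.2, for one further table. Then $\Pr(\mathcal G)\ge1-\delta$. On $\mathcal G$, Pinsker's inequality gives
$$\|q^e-p^e\|_1\le2\sqrt{(K_e+L)/n}.$$

Suppose all entries of $p^e$ are at least $1/(2K_e)$, and let $f_e=\log r$ be computed from $p^e$. Apply (4) with $v=(1+\lambda)p^e$, and bound $D$ by $\chi^2$. On $\mathcal G$, for all $t$,
$$
\Big|F(q^e+\lambda t^e)-\sum(q^e+\lambda t^e)f_e\Big|\le CK_e\Big(\frac{K_e+L}n+\lambda^2\Big). \tag{12}
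$$

### 6.1 An error caused by variance

**The distribution.** For $|x|\le1/5$, let $\nu_x$ be the law on $\mathbb Z_d$ with mass $(1+x)/d$ at $0$ and equal masses elsewhere. Its divergence $\iota(x)$ from the uniform law is strictly increasing for $x\ge0$. Since $\kappa''(r)=1/r$,
$$
\frac{x^2}{2.4(d-1)}\le\iota(x)\le\frac{x^2}{1.6(d-1)} .
$$
So there is an $\alpha\in(0,1/5)$ with $\iota(\alpha)=\iota(-1/10)=:J$, and $c/d\le J<0.01$.

Couple $U\sim\nu_\alpha$ and $V\sim\nu_{-1/10}$ maximally, so that
$$\Pr(U=V=0)=0.9/d,\qquad\Pr(U\ne V)\le0.15 .$$
Let $Y$ be uniform and independent of $(U,V)$. Put $X=Y+U$ and $Z=Y+V$.

The edges $a=(X,Y)$ and $b=(Z,Y)$ both have weight $J$. By Pinsker's inequality, $(X,Z)$ has weight at least $2(0.35)^2>J$. Take $N=\lfloor m/3\rfloor$ independent copies of this block, and let the remaining variables be independent fair bits.

**A fluctuation.** The variable $\xi=f_a(X,Y)-f_b(Z,Y)$ has mean zero and $|\xi|\le1$. It is at least $0.1$ when $U=V=0$, so its variance satisfies $\sigma^2\ge c/d$.

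Let $j=\lfloor\frac12\log(N/(4\delta))\rfloor$, so that $j\ge1$ and $cL\le j\le L$. Split the sample into $j$ groups of size at least $n/(2j)$.

The Berry–Esseen error in each group is at most $C\sqrt{dL/n}$. A standard normal variable exceeds $1$ with probability above $0.158>e^{-2}$. Hence each group sum of $\xi$ exceeds $\sigma\sqrt{n/(2j)}$ with probability at least $e^{-2}$. So with probability at least $e^{-2j}\ge4\delta/N$,
$$
\sum q^af_a-\sum q^bf_b\ge c\sqrt{L/(dn)}. \tag{13}
$$
Some block satisfies (13) with probability at least $1-e^{-4\delta}\ge3\delta$. With probability at least $2\delta$, this happens together with $\mathcal G$.

**The IDM cannot undo it.** We have $f_a\ge-C/d$ and $f_b\le C/d$ everywhere. For a block satisfying (13), equations (2) and (12) give, for all $t$,
$$
w_t(a)-w_t(b)\ge c\sqrt{\frac L{dn}}-\frac{C\lambda}d-\frac{Cd^4L}n>0,
$$
provided $c_0$ is small and $C_0$ is large.

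The same equations give $w_t(a)\ge J/2$. Every edge $e$ from $Y$ to a variable outside its block has a uniform table, so $w_t(e)\le Cd^4L/n<J/2$. Thus $a$ dominates all other edges at $Y$, and it is strong.

Finally, decrease $\alpha$ slightly. The probability of any fixed set of samples is continuous in $\alpha$, so some copy of $a$ is still strong with probability greater than $\delta$. Each copy is now the strictly lightest edge of its triangle, and belongs to no optimal tree.

### 6.2 An error caused by bias

**The distribution.** We may assume that $d$ is even, since replacing $d$ by $d-1$ affects only constants. Let $X,Y$ have $d$ values, with parities $\bar X,\bar Y\in\{\pm1\}$, and let $Z,W\in\{\pm1\}$. Relative to the uniform law, give these variables the density
$$
1+\tfrac14\bar xz+\tfrac14\bar yw+\varepsilon(\bar x\bar y+zw),\qquad\varepsilon=d^{5/4}/\sqrt n .
$$
The remaining variables are independent fair bits.

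The edges $a=(X,Y)$ and $b=(Z,W)$ have the same weight $J\in[\varepsilon^2/2,\varepsilon^2]$. The edges $(X,Z)$ and $(Y,W)$ have weight at least $1/32>J$. Apart from $a$ and $b$, every edge leaving $\{X,Z\}$ has a uniform table with at most $2d$ cells. We include the table of $(\bar X,\bar Y)$ in the definition of $\mathcal G$, and work on $\mathcal G$.

**The comparisons.** Apply (12) to the $2\times2$ tables of $(\bar X,\bar Y)$ and $(Z,W)$, where $|f|\le2\varepsilon$. For either table and every $t$,
$$
n\,|F(q^e+\lambda t^e)-J|\le C\big(\varepsilon\sqrt{nL}+n\varepsilon\lambda+L+n\lambda^2\big)
\le C(d^{3/2}+c_0d^2)\le d^2/10 .
$$
By data processing, the resulting lower bound on $F$ also holds for $a$.

Every cell of $a$ is observed, since its chance is at least $1/(2d^2)>\|q^a-p^a\|_1$. Appendix A then gives $B_t(a)\ge0.4d^2-d$. Hence
$$
nw_t(a)\ge nJ+0.3d^2-d>nJ+0.1d^2+4\ge nw_t(b).
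$$
For any other edge $e$ leaving $\{X,Z\}$, equations (2) and (12) give
$$
nw_t(e)\le Cd(d+L+n\lambda^2)\le C(d^2+c_0^2d^{5/2})<d^{5/2}/2\le nJ .
$$
So $a$ is strong with probability at least $1-\delta$.

Now decrease the coefficient of $\bar x\bar y$ slightly. This probability stays above $\delta$, while $a$ becomes the strictly lightest edge of the cycle $X,Z,W,Y$. This completes the proof of Theorem 1(b). ∎

## 7 An example

Let $X_1,\dots,X_m$ be independent fair signs, with $m$ fixed, and let $s=o(\sqrt n)$. This includes the customary values $1\le s\le2$.

For $e=(i,j)$, let $Z_e$ be $\sqrt n$ times the sample mean of $X_iX_j$. Expanding (2) to second order around the uniform table, and using Appendix A, gives
$$
nw_t(e)=\tfrac12Z_e^2+\tfrac12+o_P(1)\qquad\text{uniformly in }t .
$$
The products $X_iX_j$ are uncorrelated, so the $Z_e$ converge jointly to independent standard normal variables. With probability tending to one, dominance is therefore a total order, and the strong edges form a complete spanning tree.

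Here all true weights are zero. So exact ties need not keep the method undecided, contrary to what the discussion in [ZH05, §6.1] suggests. With the strength of Theorem 1(a), the output is empty with probability at least $1-\delta$, because no edge belongs to every optimal tree.

## 8 Extensions

### 8.1 Calibrating the whole order

Call the dominance order *correct* if $I_a>I_b$ whenever $a$ dominates $b$.

**Theorem 7.** *Let $s_1=\sqrt{nd(d+L)}$. If $n\ge Cd(d+L)$ and $s\ge Cs_1$, the order is correct with probability at least $1-\delta$ for every $p$. If $n\ge Cd^9L$ and $0<s\le cs_1$, this fails for some $p$.*

*Proof.* For the first claim take $\rho=As_1/n$, which satisfies (7). Then $\rho^2K_b\ge A^2K_a/n$, so (8) is impossible. Apply Proposition 6 to all pairs.

For the second claim, Section 6.1 applies if $d\le\max(L,d_0)$. Otherwise take independent uniform variables, with an edge $a$ joining two $d$-valued variables and an edge $b$ joining two bits. On $\mathcal G$, as in Section 6.2,
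$$nw_t(a)\ge0.4d^2-d,\qquad nw_t(b)\le C(L+s^2/n).$$
For $s/s_1$ small, $a$ dominates $b$ although $I_a=I_b=0$. ∎

Thus, when $L\le\sqrt d$, a correct forest needs a prior strength smaller by a factor of order $d^{1/4}$ than a correct order does.

### 8.2 Which edges are found

**Proposition 8.** *Assume the conditions of Theorem 1(a), and $s\le n$. With probability at least $1-\delta$, $a$ dominates $b$ whenever $I_a-I_b\ge C(s/n)\log n$. In particular, every edge that exceeds all others in some cut by this margin is strong.*

*Proof.* Lemma 4 with $v=p^e$, and a union bound, give $|F(q^e)-I_e|\le C\lambda$ for all $e$.

View $q+\lambda t$ as a mixture with two components. Conditioning on the component changes mutual information by at most the entropy of the mixing weights. Therefore
$$
|F(q^e+\lambda t^e)-F(q^e)-\lambda F(t^e)|\le\lambda\log(2e/\lambda).
$$
Together with $F(t^e)\le\log d$ and (2), this gives $|w_t(e)-I_e|\le C\lambda\log n$ for all $e$ and $t$. ∎

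For $s=Cs_0$ this margin tends to zero as $n$ grows. A unique optimal tree is therefore recovered in full, with probability at least $1-\delta$, once $n$ is large.

## 9 Conclusions

Strong edges have a distribution-free error guarantee once the prior strength reaches the order $\sqrt n\,(d^{3/4}+\sqrt{d\log(m/\delta)})$, and no smaller order suffices. The algorithm of [ZH05] needs no other change.

We have not optimized the constants or the conditions on $n$, so the results give the scaling of $s$ rather than a value for small samples. The lower bounds concern exact dominance and general distributions, and the term $d^{3/4}$ uses alphabets of unequal sizes. Restricted classes may allow a smaller strength.

One could also intersect the maximum spanning trees of the weightings $w_t$ directly, without passing through pairwise dominance. This may return more edges. Theorem 1(b) carries over to that variant, but we do not know whether Theorem 1(a) does.

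## Appendix A. The digamma correction

For Dirichlet parameters $z_i$ with sum $z_+$, the expected entropy is $\sum_i(z_i/z_+)[\psi(z_++1)-\psi(z_i+1)]$ [ZH05, §4.1]. Put $\varphi(z)=z(\psi(z+1)-\log z)$, with $\varphi(0)=0$. Applying the entropy formula to the table $z=nq^e+st^e$ and to its marginals gives (2), with
$$
B_t(e)=\varphi(n+s)+\sum_{xy}\varphi(z_{xy})-\sum_x\varphi(z_{x+})-\sum_y\varphi(z_{+y}).
$$
Binet's formula [AS74, 6.3.21] reads
$$
\varphi(z)=\frac12-2z\int_0^\infty\frac{x\,dx}{(x^2+z^2)(e^{2\pi x}-1)},
$$
so $\frac12-\frac1{12z}\le\varphi(z)\le\frac12$. Also $\varphi\ge0$, since $\psi(z+1)\ge\int_z^{z+1}\psi=\log z$. Hence $|B_t(e)|\le K_e$. For a $d\times d$ table with all $z_{xy}\ge1$, we get $B_t(e)\ge\frac5{12}d^2-d$.
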